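# Stochastic approximation for smooth functions with a design of fixed shape

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Fabian (1969) locates the minimum $\theta$ of a function $f\in\mathcal C$ (see 2.1) with mean square error $o(t^{-1}\log^3t)$ after $t$ observations. His design changes as the approximation proceeds. We determine what is possible when the design keeps its shape.

At step $n$ the function is observed, with normal errors, at $Z_n\pm c_nU_n$, where the $U_n$ are drawn from one law $\mu$. The spans $c_n$ are non-random and non-increasing, and the centres $Z_n$ approach $\theta$ at a polynomial rate on average. The estimate of $\theta$ is arbitrary.

No procedure can improve on the speed $n^{-1}\log^2n$ throughout $\mathcal C$. We show that a design attains this speed on all of $\mathcal C$ if and only if its *type* is infinite. For designs along random lines, this type is the exponential type of harmonic analysis. For a design with a regular $q$-dimensional density (see 2.4), the best speed is

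$$\frac{\log^2n}{n}\Big(1+\sum_{j\le\log n}\big(E\|U\|^j\big)^{-1/j}\Big)^{q},\tag{1}$$

so the loss is a power of a partial sum of Carleman's series. In $R^k$, Cauchy perturbations give $n^{-1}\log^2n$ and normal perturbations give $n^{-1}\log^{2+k/2}n$. A uniform step along a random direction gives $n^{-1}\log^3n$.

## 2. The result

Vector norms are Euclidean, coordinates carry superscripts, and a prime on a vector or matrix denotes transposition. The supremum of $|g|$ over real arguments is $\|g\|_\infty$. The letter $C$ denotes constants that may change from line to line, and $L=\lceil\log n\rceil$.

**2.1. Functions considered.** A function $f$ on $R^k$ belongs to Fabian's class $\mathcal C$ if its Hessian $H$ exists everywhere and there are a point $\theta$ and positive numbers $K_0,K_2,K_3,r$ with the following properties. For all $x$,

$$\nabla f(\theta)=0,\qquad (x-\theta)'\nabla f(x)\ge K_0\|x-\theta\|^2,\qquad \|H(x)\|\le K_3.\tag{1}$$

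On some neighbourhood of $\theta$,

$$|\partial^sf/\partial (x^{(j)})^s|\le K_2\,s!\,r^s\qquad(s\ge1,\ j\le k).\tag{2}$$

Let $\mathcal C_\rho$ consist of those $f\in\mathcal C$ that have a bounded holomorphic extension to the complex ball $\|z-\theta\|<\rho$. Then $\mathcal C=\bigcup_{\rho>0}\mathcal C_\rho$ (see 3.1).

**2.2. Procedures considered.** A *design* is a symmetric probability law $\mu$ on $R^k$, and $U$ denotes a vector with this law.

A *$\mu$-procedure* has non-random spans $c_1\ge c_2\ge\cdots>0$. At step $n$ it chooses a centre $Z_n$ from the earlier data and draws $U_n$ from $\mu$ independently of the past. It then observes $f$ at $Z_n+c_nU_n$ and at $Z_n-c_nU_n$. The errors of observation are independent $N(0,\sigma^2)$ variables, with $\sigma>0$. The approximation $X_n$ is any measurable function of the data of the first $n$ steps.

We say that $\mu$ *attains* $O(\epsilon_n)$ on a class of functions if there is one $\mu$-procedure such that, for every $f$ in the class,

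$$E\|X_n-\theta\|^2=O(\epsilon_n)\tag{1}$$

and, for some $\delta>0$,

$$\sum_{i\le n}E\min(1,\|Z_i-\theta\|^2)=O(n^{1-\delta}).\tag{2}$$

The constants and $\delta$ may depend on $f$. Attaining $o(\epsilon_n)$ is defined in the same way.

For the speeds considered here, (2) follows from (1) under the usual choice $Z_{n+1}=X_n$. Some such restrictions are needed for the question to make sense, since free centres or oscillating spans would let one design imitate another.

Normality is used only in the lower bounds. The constructions work for independent, identically distributed errors with mean zero and unknown finite variance.

**2.3. The type of a design.** Let $\mathcal E_a$ be the space of real Schwartz functions whose Fourier transforms vanish outside the ball of radius $a$ about the origin. The *type* $T(\mu)$ is the supremum of those $a>0$ for which, with some $C<\infty$,

$$\|\nabla g(0)\|^2\le C\,Eg(U)^2\qquad\text{for all }g\in\mathcal E_a.\tag{1}$$

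The classical *exponential type* of a law $\nu$ on the line is the supremum of those $a>0$ for which the functions $e^{i\omega v}$, $|\omega|\le a$, are incomplete in $L^2(\nu)$. In both definitions an empty supremum is $0$.

**2.4. Regular designs.** Put $M_j=E\|U\|^j$ and

$$S(d)=1+\sum_{j=1}^dM_j^{-1/j},\tag{1}$$

where an infinite moment contributes $0$. We call $\mu$ *regular of dimension $q$* if $U=QV$, where $Q$ and $V$ are independent and have the following properties.

- $Q$ is a random $k\times q$ matrix with orthonormal columns, and $\Sigma=EQQ'$ is non-singular.
- $V$ has a bounded even density $p$ on $R^q$ and, for some $b\in(0,1)$ and all $j\ge1$,

$$p(v)\ge b^j\quad\text{whenever}\quad\|v\|\le b\,r_j,\qquad r_j=\min(M_j^{1/j},j^2).\tag{2}$$

The case $q=1$ covers steps along a random coordinate axis or a random direction. The case $q=k$ covers densities on $R^k$.

**2.5. Theorem.** *Let $\mu$ be any design and let $\rho>0$. In the sense of 2.2:*

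(i) *$\mu$ attains $O(n^{-1}\log^2n)$ on $\mathcal C_\rho$ if and only if $T(\mu)>0$.*

(ii) *$\mu$ attains $O(n^{-1}\log^2n)$ on $\mathcal C$ if and only if $T(\mu)=\infty$.*

(iii) *Suppose that $U=V\zeta$, where $V$ is real and symmetric, $\zeta$ is an independent unit vector, and $E\zeta\zeta'$ is non-singular. Then $T(\mu)$ is the exponential type of the law of $V$.*

**2.6. Theorem.** *In the sense of 2.2:*

(i) *If $P(\|U\|\le t)\le Ct^q$ for some $q>0$ and all $t>0$, then $\mu$ does not attain $o(n^{-1}L^2S(L)^q)$ on any $\mathcal C_\rho$.*

(ii) *If $\mu$ is regular of dimension $q$, then it attains $O(n^{-1}L^2S(L)^q)$ on $\mathcal C$.*

A regular design satisfies the hypothesis of (i), so its best speed is (1.1).

**2.7. Examples.** For a density proportional to $\exp(-\|v\|^\alpha)$ we have $M_j^{1/j}\asymp j^{1/\alpha}$, and (2.4.2) follows. It is also immediate for uniform and Cauchy densities. Theorem 2.6 gives the following speeds.

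| Design | Best speed |
|---|---|
| uniform on a ball or cube in $R^k$ | $n^{-1}\log^{2+k}n$ |
| uniform step on a random axis or direction | $n^{-1}\log^3n$ |
| standard normal in $R^k$ | $n^{-1}\log^{2+k/2}n$ |
| density $\propto e^{-\lVert u\rVert}$ in $R^k$ | $n^{-1}\log^2n\,(\log\log n)^k$ |
| Cauchy, or density $\propto e^{-\lVert u\rVert^\alpha}$ with $0<\alpha<1$ | $n^{-1}\log^2n$ |

Every design with an exponential moment, and in particular every bounded design, has type $0$. Indeed, (2.3.1) yields $\Phi\in L^2(\mu)$ with $E\Phi(U)e^{i\omega'U}=i\omega$ for $\|\omega\|<a$. Given an exponential moment, the left side is bounded and real analytic on $R^k$, which is impossible.

Theorem 2.5(iii) lets us use known results on exponential type; see Poltoratski (2013, Section 4) and Borichev and Sodin (2011, Corollary 1.5).

- The type is infinite if $V$ has a density with $\int|\log p(v)|(1+v^2)^{-1}dv<\infty$ (Krein).
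- The type is zero for every law on $\{\pm2^j:j\ge1\}$ (Beurling's gap theorem). Thus heavy tails are not sufficient.
- Two laws that agree outside a bounded interval have the same type. Thus attainability of the best speed depends only on the tails of $V$.

As their size grows, Fabian's Chebyshev designs converge after rescaling to the law $P(V=v)=4/(\pi v)^2$ on the odd integers. Its type is $\pi/2$. For $g\in\mathcal E_\epsilon$, Poisson summation shows that the masses $g(v)\sin(\pi v/2)$ have no spectrum in $|\omega|<\pi/2-\epsilon$. On the other hand, the Fourier transform of any measure on the odd integers only changes sign under a shift by $\pi$. Hence this limit design attains the best speed on each $\mathcal C_\rho$, but not on $\mathcal C$.

**2.8. Remark.** For a fixed finite order of smoothness, the optimal exponents are due to Chen (1988) and Polyak and Tsybakov (1990). The dependence on the dimension is studied by Akhavan, Chzhen, Pontil and Tsybakov (2023) and by Zhang et al. (2026). In that setting a bounded design of fixed shape attains the optimal exponent. Sadegh and Spall (1998) optimize the perturbation law for one given gradient estimate.

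The closest work on infinitely smooth functions, after Fabian's, is that of Bach and Perchet (2016). They use the design in the second row of the table with a Legendre kernel, and note that a kernel of logarithmic order loses only logarithmic factors. By Theorem 2.6, no kernel and no other estimate based on that design can match Fabian's $o(n^{-1}\log^3n)$ under the conditions of 2.2. We know of no earlier result that relates the attainable speed to the type of the design or to Carleman's series.

Several of the tools are old.

- The two-point bound and the category argument in 3.2 are standard.
- The result of 3.4 is related to the Markov inequalities for exponential weights of Levin and Lubinsky (1990).
- The product in 3.6 is of the kind used by Ingham (1934).
- Exact differentiation rules for band-limited functions go back to M. Riesz. Theis (2022) uses them for noisy evaluations.
- The drift estimate in 3.7 follows the plan of Fabian (1969), and the comparison of levels in 3.8 is in the spirit of Lepskii (1990).
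- The Cauchy transform argument in 3.9 is classical in weighted approximation; see Koosis (1988, Chapter VI).

## 3. Proof

The lower bounds are proved in 3.2–3.5 and the upper bounds in 3.6–3.8. The type is identified in 3.9.

**3.1. Preliminaries.** Every $g\in\mathcal E_a$ is entire, with $|g(z)|\le\|g\|_\infty e^{a\|\operatorname{Im}z\|}$. Multiplication by a real polynomial preserves $\mathcal E_a$, and $\mathcal E_a\mathcal E_b\subset\mathcal E_{a+b}$.

In each dimension, fix the characteristic function $\chi\in\mathcal E_1$ of a smooth even probability density supported in the unit ball. Then $\chi(0)=1$ and $\nabla\chi(0)=0$. The Hessian of $\chi$ at $0$ is negative definite, $|\chi|<1$ at other real points, and $\chi$ decreases rapidly on every tube. Hence, for some $\gamma>0$,

$$|\chi(u)|\le(1+\gamma\|u\|^2)^{-1/2}\quad(u\text{ real}),\qquad |\chi(z)|\le \frac{C_\rho}{1+\|z\|}\quad(\|\operatorname{Im}z\|<\rho).\tag{1}$$

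Since $M_j^{1/j}$ is non-decreasing, $S(d)/d$ is non-increasing. In particular $S(d)=O(d)$.

That (2.1.2) implies joint analyticity is known; see Browder (1961). Here is the short argument. Interpolate $f$ at $s$ Chebyshev nodes in each coordinate of a small cube about $\theta$. Each one-dimensional interpolation operator has norm $O(\log s)$, and by (2.1.2) its error on $f$ is $O(2^{-s})$. Telescoping shows that the product interpolants converge geometrically. By Bernstein's bound on the growth of polynomials, they converge uniformly on a complex neighbourhood of $\theta$. Thus $\mathcal C=\bigcup\mathcal C_\rho$.

**3.2. A lower bound at a single function.** Let $\mathcal B$ be the Banach space of bounded holomorphic functions on the tube $\|\operatorname{Im}z\|<\rho$ that are real on $R^k$. Denote its supremum norm by $\|\cdot\|_\rho$, and put $\|g\|_*=\|g\|_\infty+\|\nabla g\|_\infty$.

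**Lemma.** *Let a $\mu$-procedure satisfy (2.2.2) for every $f\in\mathcal C_\rho$. There is $\delta\in(0,1/5]$ with the following property. Suppose that, for $n$ in an infinite set, there are $g_n\in\mathcal B$ with $\nabla g_n(0)\ne0$ and*

$$\|g_n\|_\rho=O(n^{1/3}),\qquad\|g_n\|_*=O(n^\delta),\qquad n^{-1}\sum_{i\le n}Eg_n(c_iU)^2=O(1).\tag{1}$$

*Then for some $f\in\mathcal C_\rho$, along that set,*

$$\limsup\ nE\|X_n-\theta\|^2/\|\nabla g_n(0)\|^2>0.\tag{2}$$

*Proof.* Let $\varphi$ range over a small open ball about $0$ in $\mathcal B$. Then $\frac12\|x\|^2+\varphi(x)$ has Hessian between $\frac12I$ and $\frac32I$. It belongs to $\mathcal C_\rho$, and its minimum $\theta_\varphi$ depends continuously on $\varphi$. The likelihood of the first $n$ steps is continuous in $\varphi$. By Fatou's lemma, the left sides of (2.2.1) and (2.2.2) are lower semicontinuous in $\varphi$.

Baire's theorem therefore gives an integer $m\ge1$ and an open ball $\mathcal O$ on which the left side of (2.2.2) is at most $mn^{1-1/m}$ for all $n$. Put $\delta=1/(5m)$. After dividing the $g_n$ by a constant, we may assume that the constants in (1) are $1$.

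Suppose that (2) fails for every $\varphi\in\mathcal O$. By Baire's theorem again, there are $n_0$ and an open ball in $\mathcal O$ on which

$$E\|X_n-\theta\|^2\le\sigma^2\|\nabla g_n(0)\|^2/(100n)\tag{3}$$

for all $n\ge n_0$ in our set. Let $\varphi_0$ be the centre of this ball and $\theta_0$ the corresponding minimum. Put

$$\varphi_1=\varphi_0+\sigma(5n)^{-1/2}g_n(\cdot-\theta_0).$$

For large $n$, $\varphi_1$ lies in the same ball.

For real $y$ and $z$,

$$g_n(z+y)^2\le2g_n(y)^2+8\|g_n\|_*^2\min(1,\|z\|^2).$$

Hence the Kullback–Leibler divergence between the two laws of the data is

$$\frac1{10n}\sum_{i\le n}\sum_\pm E_{\varphi_0}g_n(Z_i-\theta_0\pm c_iU_i)^2\le\frac{4n+16mn^{1-1/m+2\delta}}{10n}\le\frac12$$

for large $n$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

By the Hessian bound, the two minima are at a distance $\Delta\ge\frac23\sigma(5n)^{-1/2}\|\nabla g_n(0)\|$. The sum of the two risks is therefore at least

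$$\Delta^2/4\ge\sigma^2\|\nabla g_n(0)\|^2/(45n).$$

This contradicts (3). ∎

If $\|g_n\|_\infty\le1$, the bound on the divergence holds wherever the observations are taken. The choice $g_n(x)=\sin(x^{(1)}\log n/(3\rho))$ therefore shows that no sequential procedure of any kind has mean square error $o(t^{-1}\log^2t)$ for all $f\in\mathcal C_\rho$. This is the benchmark quoted in the Summary.

**3.3. Necessity in Theorem 2.5.** We first find $\tau\in[0,\infty]$ and a sequence of integers $n$ along which the empirical law of $c_1\log n,\dots,c_n\log n$ tends to the point mass at $\tau$.

Suppose that for every integer $m\ge2$ there are arbitrarily large $i$ with $c_i\le(1+1/m)c_{mi}$. At time $n=mi$, all but a fraction $1/m$ of the spans are within a factor $1+1/m$ of $c_n$. Let $m\to\infty$ and pass to a subsequence on which $c_n\log n$ converges in $[0,\infty]$. If the supposition fails for some $m$, then $c_n$ is bounded by a negative power of $n$ for large $n$, and $\tau=0$ will do. In either case $\tau$ depends only on the spans.

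Now let the procedure attain $O(n^{-1}\log^2n)$ on $\mathcal C_\rho$. For $g\in\mathcal E_{1/(4\rho)}$ put $J_g(t)=Eg(tU)^2$. This function extends continuously to $[0,\infty]$. We claim that, with $C$ independent of $g$,

$$\|\nabla g(0)\|^2\le CJ_g(\tau).\tag{1}$$

Otherwise there are $G_m\in\mathcal E_{1/(4\rho)}$ with $J_{G_m}(\tau)<1$ and $\|\nabla G_m(0)\|\ge m$. Choose $n=n(m)$ increasing along our sequence, so large that $g_n(x)=G_m(x\log n)$ satisfies (3.2.1) with constants $1$. This is possible because

$$\|g_n\|_\rho\le\|G_m\|_\infty n^{1/4},\qquad \|g_n\|_*\le\|G_m\|_*\log n,$$

and the average in (3.2.1) tends to $J_{G_m}(\tau)$. Since $\|\nabla g_n(0)\|\ge m\log n$, the lemma contradicts the assumed speed. This proves (1).

For odd $g$ we have $J_g(0)=J_g(\infty)=0$, so (1) forces $0<\tau<\infty$. Rescaling (1) gives $T(\mu)\ge\tau/(4\rho)>0$. If the procedure works on all of $\mathcal C$, this holds for every $\rho$ with the same $\tau$, and so $T(\mu)=\infty$.

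**3.4. Oscillating polynomials.** Suppose that $S(d)\to\infty$, so that all moments are finite.

**Lemma.** *There is a non-decreasing function $W:[0,\infty)\to[1,\infty]$ with $EW(\|U\|)^2<\infty$ and the following property. For all large $d$, with $\Lambda=S(d)/200$, there is a polynomial $\Pi$ of degree at most $d$ such that*

$$|\Pi(y)-e^{i\Lambda y}|\le S(d)^{-q}W(|y|),\qquad \Pi(-y)=\overline{\Pi(y)}\qquad(y\text{ real}),\tag{1}$$

$$\Pi'(0)=i\Lambda,\qquad|\Pi(z)|\le e^d\max(1,\Lambda|z|/d)^d\qquad(z\text{ complex}).\tag{2}$$

*Proof.* Put $m_j=(M_{2j}/M_{2j-2})^{1/2}$. These numbers are non-decreasing, by the Schwarz inequality, and $m_1\cdots m_j=M_{2j}^{1/2}$. Define

$$W(t)=\prod_{j\ge1}\max\Big(1,\frac t{2m_j}\Big)=\sup_{j\ge0}\ (t/2)^jM_{2j}^{-1/2}.$$

Then $EW(\|U\|)^2\le\sum_{j\ge0}4^{-j}$. Carleman's inequality $\sum(a_1\cdots a_j)^{1/j}\le e\sum a_j$ gives

$$S(d)\le C+2\sum_{j\le d}M_{2j}^{-1/(2j)}\le C+2e\sum_{j\le d}m_j^{-1}.$$

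Let $N_0$ be the least power of two with $2^{N_0}\ge4S(d)^q$, so that $N_0=O(\log S(d))$. Let $N$ range over the powers of two in $[N_0,d/2]$. Then

$$\sum_N\frac N{4em_{2N}}\ge\frac1{8e}\sum_{2N_0\le j\le d}m_j^{-1}\ge\frac{S(d)}{16e^2}-O(\log S(d)),$$

which exceeds $\Lambda$ for large $d$. Choose numbers $0\le\lambda_N\le N/(4em_{2N})$ with sum $\Lambda$, and put

$$\Pi(z)=\prod_N\ \sum_{j<N}(i\lambda_Nz)^j/j!.$$

The degree is at most $d$, and the symmetry in (1) is clear. Since $N_0\ge2$, we have $\Pi'(0)=i\Lambda$. Also $|\Pi(z)|\le e^{\Lambda|z|}$. The maximum principle, applied to $z^{-d}\Pi(z)$ on $|z|\ge d/\Lambda$, now gives (2).

For real $y$, the factor with index $N$ differs from $e^{i\lambda_Ny}$ by at most

$$\Big(\frac{e\lambda_N|y|}{N}\Big)^N\le2^{-N}\prod_{N\le j<2N}\max\Big(1,\frac{|y|}{2m_j}\Big).$$

These blocks of indices $j$ are disjoint. Expanding the product gives

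$$|\Pi(y)-e^{i\Lambda y}|\le W(|y|)\Big[\prod_N(1+2^{-N})-1\Big]\le4\cdot2^{-N_0}W(|y|),$$

which proves (1). ∎

**3.5. Proof of Theorem 2.6(i).** Take a $\mu$-procedure satisfying (2.2.2) on $\mathcal C_\rho$, and take $\delta$ from 3.2. It is enough to construct, for infinitely many $n$, functions satisfying (3.2.1) and

$$\|\nabla g_n(0)\|^2\ge C^{-1}L^2S(L)^q.\tag{1}$$

Fix $\phi\in\mathcal E_1$ with $\nabla\phi(0)\ne0$, and write $\phi(u)=\int e^{i\omega'u}\hat\phi(\omega)\,d\omega$. The hypothesis on $U$ and the rapid decrease of $\phi$ give

$$E\phi(tU)^2\le Ct^{-q}\qquad(t>0).\tag{2}$$

If $S$ is bounded, take $g_n(x)=\phi(Lx/(4\rho))$. Assume from now on that $S(d)\to\infty$.

Let $n$ range over the numbers $2^{2^j}$, and put $c=c_{\sqrt n}$. In the last condition of (3.2.1) only the terms with $i\ge\sqrt n$ matter, since the others contribute $O(n^{2\delta-1/2})$.

If $c\le L^{-q-1}$ infinitely often, take $g_n(x)=L^{q+1}\sin x^{(1)}$ for those $n$. Then $Eg_n(c_iU)^2\le M_2$ for $i\ge\sqrt n$, and (1) holds because $S(L)=O(L)$.

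Otherwise $c>L^{-q-1}\ge2^{-j(q+1)}$ for all large $j$. Then $c$ cannot decrease by a factor $2^{q+2}$ at every large $j$. So for infinitely many $n$,

$$2^{-q-2}c\le c_i\le c\qquad(\sqrt n\le i\le n).\tag{3}$$

For these $n$ put $\eta=S(L)/(cL)$, and note that $\eta=O(L^{q+1})$.

If $\eta\le1$, take $g_n(x)=S(L)^{q/2}\phi(Lx/(4\rho))$. By (2) and (3), $Eg_n(c_iU)^2\le C\eta^q\le C$ for $\sqrt n\le i\le n$. The other requirements follow from 3.1.

If $\eta>1$, put $d=\lfloor\epsilon L/(1+\log\eta)\rfloor$, with a small fixed $\epsilon>0$. Then $d\to\infty$. With $\Pi$ and $\Lambda$ from 3.4, define

$$g_n(x)=S(d)^{q/2}\,\chi(x)^d\int\Pi(\omega'x/c)\,\hat\phi(\omega)\,d\omega .$$

This function is real on $R^k$. By (3.4.1), for $\sqrt n\le i\le n$,

$$|g_n(c_iU)|\le S(d)^{q/2}\,|\phi(\Lambda c_iU/c)|+CW(\|U\|).$$

Thus $Eg_n(c_iU)^2\le C$, by (2) and (3).

Next, $\Lambda/(cd)\le\eta L/d$. By (3.1.1) and (3.4.2),

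$$\|g_n\|_\rho\le CL^{q/2}(C\eta L/d)^d,$$

with $C\ge1$ independent of $\epsilon$. For large $n$ we have $L/d\le2(1+\log\eta)/\epsilon$, and so

$$d\log(C\eta L/d)\le\epsilon L\,[\,2+\log(2C/\epsilon)\,].$$

Choose $\epsilon$ to make the right side at most $\delta L/2$. Then $\|g_n\|_\rho=O(n^\delta)$, and Cauchy's inequality gives $\|g_n\|_*=O(n^\delta)$. Hence (3.2.1) holds.

Finally, $\nabla g_n(0)=S(d)^{q/2}(\Lambda/c)\nabla\phi(0)$. Since $S(d)\ge(d/L)S(L)$,

$$C\|\nabla g_n(0)\|^2\ge\frac{\eta^2}{(1+\log\eta)^{q+2}}\,L^2S(L)^q .$$

The fraction is bounded away from zero for $\eta>1$. This gives (1) and proves Theorem 2.6(i).

**3.6. The weights.** For the upper bounds we specify non-increasing numbers $h_d>0$ and numbers $v_d\ge1$. Both $h_d^{-1}$ and $v_d$ will grow at most polynomially in $d$. For $\lambda>0$ put

$$a=dh_d/\lambda,\qquad w(y)=\chi(y/\lambda)^d.$$

Then $w(h_d\,\cdot)\in\mathcal E_a$. By (3.1.1) and the inequality $(1+t)^{d/s}\ge td/s$,

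$$\|y\|^s|w(y)|\le\big(\lambda^2s/(\gamma d)\big)^{s/2}\qquad(1\le s\le d).\tag{1}$$

We need weight functions $\Phi=\Phi_{d,\lambda}$, with values in $R^k$, such that as $d\to\infty$,

$$E\|\Phi(U)\|^2\le Ch_d^2v_d,\tag{2}$$

$$\|E\Phi(U)g(U)-\nabla g(0)\|\le Ce^{-d}\|g\|_\infty\qquad(g\in\mathcal E_a),\tag{3}$$

$$h_d\,E\big[\|\Phi(U)\|\,\|U\|^2\,|w(h_dU)|\big]\to0.\tag{4}$$

The constants may depend on $\mu$ and $\lambda$. Put $\lambda(\rho)=\gamma^{1/2}\rho/(4e)$. For the class $\mathcal C_\rho$ we need these weights only with $\lambda=\lambda(\rho)$. For $\mathcal C$ we need them for every $\lambda$, with the same $h_d$ and $v_d$.

*Designs of positive type.* Take $v_d=d^2$. For $\mathcal C_\rho$, fix $a\in(0,T(\mu))$ and put $h_d=a\lambda(\rho)/d$. For $\mathcal C$, when $T(\mu)=\infty$, put $h_d=1/d$, so that $a=1/\lambda$.

In both cases, (2.3.1) and the Riesz representation theorem give $\Phi\in L^2(\mu)$, independent of $d$, for which the left side of (3) vanishes. Condition (2) is then clear. By (1) with $s=2$, the functions $h_d\|u\|^2|w(h_du)|$ are uniformly bounded. They tend to zero pointwise, so dominated convergence gives (4).

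*Regular designs.* Take $h_d=S(d)/d$ and $v_d=d^2S(d)^q$, so that $a=S(d)/\lambda$. We may assume $b\le e^{-2}$ in (2.4.2). Work in $R^q$, and choose $R$ so large that $|\chi(y)|\le b$ for $\|y\|\ge Rb$. Put

$$\Omega(v)=\prod_{j\le d}\chi(Rv/r_j),\qquad A=a+2RS(d).$$

Since $\sum_{j\le d}r_j^{-1}\le2S(d)$, we have $\Omega g\in\mathcal E_A$ whenever $g\in\mathcal E_a$.

If $\|v\|>br_j$ for some $j\le d$, then $|\Omega(v)|\le b^j$. Applying (2.4.2) with the least $j$ for which $\|v\|\le br_j$, we get

$$|\Omega(v)|\le p(v)/b\quad(\|v\|\le br_d),\qquad|\Omega(v)|\le b^d\quad(\|v\|>br_d).\tag{5}$$

Let $\psi$ be minus the gradient of a real even Schwartz function whose Fourier transform is $1$ on the unit ball. Then $\int A^{q+1}\psi(Av)g(v)\,dv=\nabla g(0)$ for $g\in\mathcal E_A$. Define

$$\Psi(v)=A^{q+1}\psi(Av)\,\Omega(v)/p(v)\qquad(\|v\|\le br_d),$$

and $\Psi=0$ elsewhere. From (5) and $|\Omega|\le1$,

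$$E\|\Psi(V)\|^2\le CA^{q+2},\qquad E\big[\|\Psi(V)\|\,\|V\|^2\big]\le C/A.$$

Since $\nabla(\Omega g)(0)=\nabla g(0)$, the second part of (5) also gives

$$\|E\Psi(V)g(V)-\nabla g(0)\|\le CAb^d\|g\|_\infty\qquad(g\in\mathcal E_a).$$

Now put $\Phi(U)=E[\Sigma^{-1}Q\Psi(V)\mid U]$. If $g\in\mathcal E_a$ on $R^k$, then $v\mapsto g(Qv)$ belongs to $\mathcal E_a$ on $R^q$ and has gradient $Q'\nabla g(0)$ at the origin. Since $A\asymp S(d)=O(d)$, this gives (3). Conditions (2) and (4) follow from Jensen's inequality and $\|U\|=\|V\|$.

**3.7. Properties of the gradient estimate.** Fix $\lambda$, write $h=h_d$, and let $f\in\mathcal C_\rho$. Here $\rho$ need not be related to $\lambda$. From the observations $y_\pm$ at $x\pm hU$, form

$$Y=\Phi(U)\,w(hU)\,(y_+-y_-)/(2h).$$

Put $\alpha=\min\{1,(\lambda(\rho)/\lambda)^2\}$. We show that, for all large $d$ and all $x$,

$$E\|Y\|^2\le Cv_d(1+\|x-\theta\|^2),\tag{1}$$

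$$\|EY-\nabla f(x)\|\le Ce^{-\alpha d/2}+\tfrac14K_0\|x-\theta\|.\tag{2}$$

Let $F(y)=\frac12[f(x+y)-f(x-y)]$, so that $EY=h^{-1}E\Phi(U)(wF)(hU)$. The Hessian bound gives

$$|F(y)-y'\nabla f(x)|\le C\|y\|^2,\qquad\|\nabla f(x)\|\le C\|x-\theta\|.\tag{3}$$

By (3.6.1), $\|wF\|_\infty\le C(1+\|x-\theta\|)$. Together with (3.6.2), this proves (1).

Apply (3.6.3) to $g(u)=w(hu)\,hu'\nabla f(x)$, and apply (3.6.4) to the remainder in (3). Uniformly in $x$, we obtain

$$\|EY-\nabla f(x)\|=o(1)(1+\|x-\theta\|).$$

This proves (2) when $\|x-\theta\|\ge\rho/2$.

Now let $\|x-\theta\|<\rho/2$. Then $F$ is holomorphic and bounded by a constant on the complex ball of radius $\rho/2$. Its homogeneous Taylor term of degree $j$ is at most $C(2\|y\|/\rho)^j$ in absolute value. Let $P$ be the sum of the terms of degree less than $s=\lfloor\alpha d\rfloor\ge2$. For all real $y$,

$$|F(y)-P(y)|\le C(4\|y\|/\rho)^s.$$

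For $\|y\|\le\rho/4$ this follows by summing the omitted terms. For larger $\|y\|$, bound $P$ term by term and bound $F$ by (3).

By (3.6.1) and the choice of $\alpha$, we get $\|w(F-P)\|_\infty\le Ce^{-s}$, and hence $\|wP\|_\infty\le C$. The function $u\mapsto(wP)(hu)$ belongs to $\mathcal E_a$ and has gradient $h\nabla f(x)$ at the origin. By (3.6.2) and (3.6.3),

$$\|EY-\nabla f(x)\|\le C\big(h^{-1}e^{-d}+v_d^{1/2}e^{-s}\big)\le Ce^{-\alpha d/2}.$$

This completes the proof of (2).

**3.8. The approximating sequence.** The constants of $f$ are unknown, so we run several recursions and combine their results. For $l=1,2,\dots$ put $\rho_l=\rho$ if the class is $\mathcal C_\rho$, and $\rho_l=1/l$ if it is $\mathcal C$. Stage $d=1,2,\dots$ consists of $N=2^d$ consecutive steps, all with span $h_d$.

*One run.* A run of level $l\le d$ uses $2^{-l}N$ steps of the stage. It computes

$$x_{i+1}=x_i-(4l/i)\,Y_i,\qquad x_{i_0}=0,\quad i_0=\lceil N^{1/2}\rceil.$$

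Here $Y_i$ is the estimate of 3.7 with centre $x_i$ and $\lambda=\lambda(\rho_l)$. Denote the last iterate by $\xi_l$.

Put $b_i=E\|x_i-\theta\|^2$ and $\kappa=\min(1,lK_0)$. By (2.1.1) and (3.7.2),

$$(x-\theta)'EY\ge\tfrac12K_0\|x-\theta\|^2-Ce^{-\alpha d}.$$

Using (3.7.1) and $v_d/i_0\to0$, we find for large $d$ that

$$b_{i+1}\le(1-2\kappa/i)\,b_i+C\big(e^{-\alpha d}/i+v_d/i^2\big).$$

Since $1-2\kappa/i\le(i/(i+1))^{2\kappa}$, we may multiply by $(i+1)^{2\kappa}$ and sum. This gives

$$b_i\le C\big[(i_0/i)^{2\kappa}+e^{-\alpha d}+v_d/i_0\big].\tag{1}$$

If $\kappa=1$, the last term can be replaced by $v_d/i$. In particular, for each fixed $f$ and $l$ there is $\delta>0$ with

$$\sum_ib_i+N\,E\|\xi_l-\theta\|^2=O(N^{1-\delta}).\tag{2}$$

Call level $l$ *adequate* if the following hold:

- $K_0\ge1/l$;
- $K_3$, $\|\theta\|$ and $\sigma$ are at most $l$;
- $f$ extends holomorphically, with bound $l$, to the ball of radius $\rho_l$ about $\theta$.

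For each $f$ in the class, all levels from some $l_0$ on are adequate. At an adequate level we have $\alpha=\kappa=1$, and all the preceding constants and thresholds depend only on $l$, the design and the class. So there are increasing numbers $C_l\ge l$, independent of $f$ and $\sigma$, such that for adequate $l$ and $d\ge C_l$,

$$\sum_ib_i\le C_lN^{3/4},\qquad E\|\xi_l-\theta\|^2\le C_l\epsilon^2,\qquad\text{where }\epsilon^2=v_d/N.\tag{3}$$

*One stage.* In stage $d$, perform in turn the runs of all levels with $C_l\le d$. Their number $l_d$ is at most $d$ and tends to infinity. They use fewer than $N$ steps. In the remaining steps use the centre $\xi_1$, or $0$ if $l_d=0$, and ignore the observations.

Use (2) for level $1$ and for the finitely many levels below $l_0$. By (3), the other levels contribute at most $d^2N^{3/4}$ to the sum in (2.2.2). Summing over the stages proves (2.2.2).

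*Combining the runs.* The $\xi_l$ of one stage are independent. Let $\bar\xi_l$ be the coordinatewise median of $\xi_l,\xi_{l+1},\xi_{l+2}$. For $l\ge l_0$, Chebyshev's inequality and (3) give

$$P\big(|\bar\xi_l^{(j)}-\theta^{(j)}|>t\epsilon\big)\le3C_{l+2}^2\,t^{-4}.$$

Put $\Delta_l=\bar\xi_{l+1}-\bar\xi_l$. It follows that there are numbers $D_l$, independent of $f$ and $\sigma$, with

$$E\|\bar\xi_l-\theta\|^3+E\|\Delta_l\|^3\le D_l\epsilon^3\qquad(l_0\le l\le l_d-3).$$

With $B_l=4^lD_l$, the output of the stage is

$$X=\bar\xi_1+\sum_{l=1}^{l_d-3}\big(1-B_l\epsilon/\|\Delta_l\|\big)_+\Delta_l.$$

A term with $\Delta_l=0$ is zero, and we put $X=0$ if $l_d<3$.

For $l<l_0$, the $l$th term differs from $\Delta_l$ by at most $B_l\epsilon$. For $l\ge l_0$, its mean square is at most $E\|\Delta_l\|^3/(B_l\epsilon)\le4^{-l}\epsilon^2$. Hence, for large $d$,

$$\big(E\|X-\theta\|^2\big)^{1/2}\le\Big(D_{l_0}^{1/3}+\sum_{l<l_0}B_l+1\Big)\epsilon.$$

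Let $X_n$ be the output of the last stage $d$ completed by step $n$, with $X_1=0$. Then $2^d\asymp n$ and $d\le2L$, and $E\|X_n-\theta\|^2=O(v_d/n)$. Since $S(2L)\le2S(L)$, the two choices of $v_d$ in 3.6 prove sufficiency in Theorem 2.5(i) and (ii), and also Theorem 2.6(ii).

**3.9. Completion of the proof.** It remains to prove Theorem 2.5(iii). Let $\nu$ be the law of $V$, and let $T(\nu)$ be its type in the sense of 2.3.

*The types of $\mu$ and $\nu$ agree.* Suppose that (2.3.1) holds for $\nu$. Apply it to $v\mapsto g(v\zeta)$ and average over $\zeta$. Since $E\zeta\zeta'$ is non-singular, (2.3.1) follows for $\mu$.

Conversely, suppose that it holds for $\mu$. By the symmetry of $\nu$, it suffices to consider odd $g\in\mathcal E_a$ on the line. Put $G(u)=u^{(1)}g(\|u\|)/\|u\|$. This is a Schwartz function. It extends to an entire function, because $g(v)/v$ is an entire function of $v^2$. Since $|\operatorname{Im}(z'z)^{1/2}|\le\|\operatorname{Im}z\|$, the Paley–Wiener–Schwartz theorem gives $G\in\mathcal E_a$. Moreover $\|\nabla G(0)\|=|g'(0)|$ and $EG(U)^2\le Eg(V)^2$. So $T(\mu)=T(\nu)$.

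*The inequality implies incompleteness.* Suppose that (2.3.1) holds for $\nu$. Then $g'(0)=\int g\Phi\,d\nu$ on $\mathcal E_a$ for some $\Phi\in L^2(\nu)$. Taking $g$ odd shows that the measure $\Phi\,d\nu$ is not concentrated at $0$.

Given $\epsilon\in(0,a)$, we can therefore choose a translate $\psi$ of $\chi(\epsilon\,\cdot)$ for which $v^2\psi(v)\Phi(v)$ is a non-zero element of $L^2(\nu)$. This element is orthogonal to every $g\in\mathcal E_{a-\epsilon}$, since $v^2\psi g\in\mathcal E_a$ has zero derivative at $0$. Hence it is orthogonal to $e^{i\omega v}$ for $|\omega|\le a-\epsilon$. So the exponential type is at least $T(\nu)$.

*Incompleteness implies the inequality.* Let $h\in L^2(\nu)$ have norm $1$ and be orthogonal to $e^{i\omega v}$ for $|\omega|\le a$. We may take $h$ real. Let $g\in\mathcal E_a$ with $\int g^2d\nu\le1$. For non-real $z$,

$$\frac{g(v)-g(z)}{v-z}=\int_0^1g'(z+t(v-z))\,dt$$

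is an absolutely convergent superposition of these exponentials. It is therefore orthogonal to $h$, and the Schwarz inequality gives

$$|g(z)|\,|\Gamma(z)|\le|\operatorname{Im}z|^{-1},\qquad\text{where }\ \Gamma(z)=\int\frac{h(v)\,d\nu(v)}{v-z}.\tag{1}$$

We have $|\Gamma(\bar z)|=|\Gamma(z)|$, and $\Gamma$ does not vanish identically on the upper half-plane. Write $\Gamma=\Gamma_+-\Gamma_-$ according to the sign of $h$. Both terms have non-negative imaginary part on that half-plane. There the function

$$(\Gamma_-+i)^{-1}-(\Gamma_++i)^{-1}$$

is bounded, holomorphic, not identically zero, and at most $|\Gamma|$ in modulus. The logarithm of the modulus of such a function is integrable over bounded subsets of the half-plane.

By (1), $\log|g|$ thus has a majorant that is locally integrable in the plane and does not depend on $g$. Since $\log|g|$ is subharmonic, $|g|\le C$ on the unit disc. Cauchy's inequality gives $|g'(0)|\le C$, which is (2.3.1) by homogeneity. Hence $T(\nu)$ equals the exponential type, and the proof is complete. ∎
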